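\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rl}{\sqrt{\lambda}}

\begin{document}

\title{The Value of Concurrent Server Allocations\\ at High Poisson Request Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud service can often have only a limited number of new servers starting up at once. We determine the effect of such a limit at high request rates. The system has Poisson arrivals at rate $\lambda$, exponential service times with mean one, and an unlimited supply of servers, of which at most $s$ may be in setup. Setup delays have mean $\Delta$ and a nondecreasing hazard rate, which covers the exponential and deterministic cases. The objective is a weighted sum of the mean numbers of requests and servers. For a fixed weight and setup distribution, we prove that optimal dynamic allocation improves on the best static allocation by $\frac{s}{2\Delta}\ln\ln(\lambda/s^2)+O(s)$ when $s\le\sqrt{\lambda}/2$, and by $\Theta(\sqrt{\lambda})$ for larger $s$. For fixed $s$, this gives the optimum to within a bounded number of servers. For exponential setup delays, we also give a simple policy that allocates one server at a time, uses a single holding-on timer, and does not know $\lambda$. Its gap to the optimum for $s=1$ is $\frac{1}{2\Delta}\ln\ln\lambda+O(1)$. The gap for the corresponding simple policies of Carlsson and Eager grows linearly in $\lambda$.
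\end{abstract}

\begin{IEEEkeywords}
Cloud computing, Dynamic server allocation, Setup delays, Concurrency limits, Performance gap, Optimal policies
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{cloud} service can give up a server immediately, but acquiring one takes time, and the platform may restrict how many acquisitions are under way together. A service provider would like to know how much this restriction matters. It would also like to know how much is lost by using a simple allocation rule in place of an optimal one.

Carlsson and Eager~\cite{CE} studied both questions by comparing exactly solvable simple policies with optimal policies computed by policy iteration. With an unlimited supply of servers, they observed a sharp contrast. Their reactive policy improved substantially when several allocations could be in progress, while the optimal policy hardly improved at all. They suggested that concurrent allocation may be unnecessary for a sufficiently sophisticated policy. This numerical evidence leaves open how much concurrency is worth in a large system, and how sophisticated a policy must be to do without it.

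In this paper, we answer these questions for high request rates. We assume Poisson arrivals at a constant rate $\lambda$ and exponential service times with mean one. The weight on response time and the setup delay distribution, with mean $\Delta$, are held fixed.

First, for exponential setup delays, we introduce a \emph{paced} policy, which both allocates and releases servers one at a time (Sec.~\ref{sec:policies}). It has one parameter, and that parameter does not depend on $\lambda$. We prove that its objective is within a constant of that of the best static allocation, whose size must be chosen with knowledge of $\lambda$.

Second, we determine the optimum over all policies that have at most $s$ allocations in progress (Sec.~\ref{sec:optimal}). For $s\le\rl/2$, it is below that of the best static allocation by
\[
\frac{s}{2\Delta}\ln\ln\frac{\lambda}{s^2}+O(s).
\]
This holds for every setup distribution with nondecreasing hazard rate. The iterated logarithm comes from the timing of releases. A policy that attains it acquires servers continually, whatever the queue length, and releases them during rare, deep lulls in the load.

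Finally, we use these results to compare policies (Sec.~\ref{sec:comparisons}). With exponential setups, a second concurrent allocation is worth order $\lambda$ to the reactive policy, but only order $\ln\ln\lambda$ to an optimal policy. To remove a constant fraction of the avoidable cost of static allocation, order $\rl$ concurrent allocations are necessary and sufficient.

\textit{Outline:} Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:system} defines the system and the objective. Secs.~\ref{sec:policies}--\ref{sec:comparisons} contain the results, and Sec.~\ref{sec:conclusions} concludes. Supporting estimates are proved in the appendix.

\section{Related Work}\label{sec:related}

Queues in which one server at a time may be in setup were analyzed by Artalejo et al.~\cite{AEL} and by Gandhi et al.~\cite{GHA}. Le-Anh and Phung-Duc~\cite{LP} review later work, including models that allow $s$ setups. Carlsson and Eager~\cite{CE} obtain product forms for two policies with unlimited servers. Williams et al.~\cite{WHW} show that, when idle servers are switched off at once, deterministic setups can cause far more waiting than exponential ones. These analyses concern specified policies.

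The form of optimal policies has been studied by Szarkowicz and Knowles~\cite{SK} for switching costs, and by Maccio and Down~\cite{MD1} for exponential setup delays. Several papers prove that particular policies are asymptotically optimal in large systems~\cite{GGHK,MD2,MDBL,Ans}. Their guarantees are of first order, and allow an error of $o(\lambda)$ servers. Closest in spirit is the work of Gandhi et al.~\cite{GGHK}. For the product of energy and response time under stationary demand, they argue that one of a few simple policies, including static allocation, is nearly optimal.

Static allocation itself is well understood. The square-root rule follows from the limit of Halfin and Whitt~\cite{HW}. Its optimal coefficient is due to Borst et al.~\cite{BMR}, and Janssen et al.~\cite{JLZ} give refined expansions. Goldsztajn et al.~\cite{GFP} use feedback to reach a square-root safety margin without knowing the load, and analyze it through fluid and diffusion limits. The paced policy applies the same general idea of self-tuning by feedback.

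Our results differ from this work in comparing against all dynamic policies under a concurrency limit, and in their precision. For fixed $s$ the error is $O(1)$, whereas fluid and diffusion limits resolve only terms of order $\lambda$ and $\rl$. The proofs use Poisson equations for the static system, as in~\cite{BDF}, and perturbed test functions~\cite{Kus}.

\section{System Description and Metrics}\label{sec:system}

Requests arrive as a Poisson process of rate $\lambda$ and have independent exponential service times with mean one. At time $t$ there are $N(t)$ requests, $M(t)$ ready servers sharing one queue, and $a(t)\le s$ allocations in progress. Requests complete at rate $N\wedge M=\min\{N,M\}$. There is no bound on $M$.

Setup delays are positive, independent and identically distributed, with mean $\Delta$. We assume throughout that their hazard rate is nondecreasing, meaning that their survival function is log-concave. Exponential, Erlang, uniform and deterministic delays all qualify.

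A policy may start allocations, cancel them, and release ready servers at any time, with finitely many actions in any bounded interval. If a busy server is released, its request returns to the queue. A policy may know $\lambda$, randomize, and use the whole history. It does not see future arrivals, remaining service times, or remaining setup times. This class contains the policies of the decision model in~\cite{CE}, which take at most one action at each event.

We use the objective of~\cite{CE}. For a weight $\omega>0$, it is
\begin{equation}\label{eq:objective}
J=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\bigl(\omega N(r)+M(r)+a(r)\bigr)\,dr .
\end{equation}
By Little's law, the first term is $\omega\lambda$ times the mean response time. For a general service rate $\mu$, replace $\lambda,\omega,\Delta$ by $\lambda/\mu,\omega/\mu,\mu\Delta$ and multiply $J$ by $\mu$.

Let $J_s$ be the infimum of $J$ under the limit $s\in\{1,2,\dots,\infty\}$. Let $g_m$ be the objective of the static M/M/$m$ system, let $m^*$ minimize it, and put $g^*=g_{m^*}$. For definiteness, the system starts in the steady state of this best static system. Clearly $J_s\le g^*$.

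We take $\lambda$ sufficiently large unless stated otherwise. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\omega$ and the setup distribution. They may change from line to line. We write $z^+=\max\{z,0\}$ and $\ln^+z=\ln\max\{z,1\}$.

\section{Policies and Models}\label{sec:policies}

Sec.~\ref{sec:static} collects the facts about static allocation on which both theorems rest. Sec.~\ref{sec:paced} analyzes the paced policy.

\subsection{Static Allocation}\label{sec:static}

Let $h_n$ be the mean passage time from $n$ to $n+1$ in the M/M/$\infty$ queue. Then $h_0=1/\lambda$ and
\begin{equation}\label{eq:h}
\lambda h_n=1+nh_{n-1},\qquad h_n=\int_0^\infty(1+z)^ne^{-\lambda z}\,dz .
\end{equation}
In particular, $h_n$ increases with $n$. Since $e^{nz}(1-nz^2/2)\le(1+z)^n\le e^{nz}$, we have
\begin{equation}\label{eq:hbounds}
\frac1{\lambda-n}-\frac{\lambda}{(\lambda-n)^3}\le h_n\le\frac1{\lambda-n},\qquad n<\lambda .
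\end{equation}
Put
\[
n_0=\lfloor\lambda\rfloor,\qquad x_n=\frac{n-n_0}{\rl},\qquad \tau(n)=\sum_{j=n}^{n_0-1}h_j .
\]
Thus $\tau(n)$ is the mean time to recover from a lull with $n$ requests, and $\tau(n)=0$ for $n\ge n_0$.

For $m>\lambda$, write $\varepsilon=m-\lambda$. In the M/M/$m$ queue, the probability that no server is idle, the mean number of waiting requests, and the objective are
\[
\alpha_m=\frac1{1+\varepsilon h_{m-1}},\qquad Q_m=\frac{\lambda\alpha_m}{\varepsilon},\qquad g_m=m+\omega(\lambda+Q_m).
\]
The benefit of one more server is $d_m=\omega(Q_m-Q_{m+1})$, so that $g_{m+1}-g_m=1-d_m$.

Given sequences $f_m(n)$, $n\ge1$, their \emph{potential} is the function $F$ with
\[
F(n_0,m)=0,\qquad F(n,m)-F(n-1,m)=f_m(n).
\]
While $M=m$, arrivals and departures give $F$ the drift $\cL_mf_m(n)$, where
\[
\cL_mf(n)=\lambda f(n+1)-(n\wedge m)f(n).
\]
We will use the sequences
\begin{equation}\label{eq:qu}
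q_m(n)=\alpha_mh_{(n\wedge m)-1},\qquad
u_m(n)=\omega+\frac{\omega}{\varepsilon}\bigl(\lambda q_m(n)+(n-m)^+\bigr).
\end{equation}
Substitution of (\ref{eq:h}), separately for $n<m$ and $n\ge m$, gives
\begin{equation}\label{eq:poisson}
\cL_mq_m(n)=\alpha_m-\one\{n\ge m\},\qquad
\omega n+m+\cL_mu_m(n)=g_m .
\end{equation}

For $y>0$, define
\[
I(y)=\int_0^\infty e^{yz-z^2/2}\,dz,\qquad \bar\alpha(y)=\frac1{1+yI(y)},\qquad \bar Q(y)=\frac{\bar\alpha(y)}y .
\]
Let $y^*$ be the unique minimizer of $y+\omega\bar Q(y)$, which is the square-root coefficient of~\cite{BMR}. Put $\alpha^*=\bar\alpha(y^*)$. Fix $y_0\in(0,y^*)$ so small that
\begin{equation}\label{eq:y0}
\omega I(y_0)>y_0\bigl(1+y_0I(y_0)\bigr)^2,
\end{equation}
and set $m_0=\lceil\lambda+y_0\rl\,\rceil$. Finally, write
\[
k=m-m^*,\qquad p(k)=\min\{k^2/\rl,\ |k|\}.
\]

\begin{lemma}\label{lem:static}
We have
\[
m^*=\lambda+y^*\rl+O(1),\qquad g^*=(1+\omega)\lambda+\bigl(y^*+\omega\bar Q(y^*)\bigr)\rl+O(1),
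\]
and, uniformly in $n\ge0$,
\begin{equation}\label{eq:tau}
\tau(n)=\ln^+\frac{\lambda-n}{\rl}+O(1).
\end{equation}
The following hold for all $m\ge m_0$ and $n\ge1$.
\begin{enumerate}
\item[(a)] $0\le d_m\le C$ and $|d_m-1|\le C(1+|k|)/\rl$. If $k\ge0$, then $d_m\le1$. Also $\sum_{j\ge m_0}d_j\le C\rl$.
\item[(b)] $c\,p(k)-1\le g_m-g^*\le Cp(k)$, and $k(\alpha^*-\alpha_m)\ge c\,p(k)-1$.
\item[(c)] $0\le q_m(n)\le C/\rl$ and $|q_m(n)-q_{m+1}(n)|\le C/\lambda$.
\item[(d)] $0\le u_m(n)\le C(1+x_n^+)$ and $0\le u_m(n)-u_{m+1}(n)\le C(1+x_n^+)/\rl$. For $n\le n_0$, this difference equals $d_mh_{n-1}$.
\item[(e)] $h_{m_0-1}\le C/\rl$, and $u_{m_0}(n)\ge1+(m_0-\lambda)h_{m_0-1}$ for $n\ge m_0$.
\end{enumerate}
\end{lemma}

The expansions of $m^*$ and $g^*$ are known~\cite{BMR,JLZ}. Appendix~\ref{app:static} proves the whole lemma.

\subsection{Paced Allocation and Release}\label{sec:paced}

In this subsection, setup delays are exponential. The \emph{paced policy} with parameter $T$ has two rules.
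\begin{enumerate}
\item While no ready server is idle, keep one allocation in progress. Cancel it if a server becomes idle.
\item While some server is idle, run a single exponential holding-on timer with mean $T$. Each time it expires, release one idle server.
\end{enumerate}
The first rule is the allocation rule of the proactive policy in~\cite{CE}. The second uses one timer for the whole pool, however many servers are idle. In state $(n,m)$, the number of servers therefore rises at rate $1/\Delta$ if $n\ge m$, and falls at rate $1/T$ if $n<m$.

\begin{theorem}\label{thm:paced}
Suppose that setup delays are exponential.
\begin{enumerate}
\item[(a)] For all $\lambda>0$ and $T>0$, the paced policy is stable. In steady state, a request finds no idle server with probability exactly $\Delta/(\Delta+T)$.
\item[(b)] With $T=\Delta\,y^*I(y^*)$, which does not depend on $\lambda$, its objective is $g^*+O(1)$ as $\lambda\to\infty$.
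\end{enumerate}
\end{theorem}

The proof needs the following tail estimates, which are established in Appendix~\ref{app:tails}.

\begin{lemma}\label{lem:tails}
For all $\lambda,T>0$, the chain $(N,M)$ is positive recurrent, its stationary moments are finite, and $J$ equals its stationary cost. For the $T$ of Theorem~\ref{thm:paced}(b), the stationary probability $\Prob(M<m_0)$ decays faster than every power of $\lambda$. For this $T$, each stationary moment of $|x_N|$ and of $|M-m^*|/\rl$ stays bounded as $\lambda\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:paced}]
By Lemma~\ref{lem:tails}, every polynomially bounded function has mean drift zero in steady state. With $\nu=1/\Delta+1/T$, the drift of $M$ is
\[
\nu\Bigl(\one\{n\ge m\}-\frac{\Delta}{\Delta+T}\Bigr).
\]
Since Poisson arrivals see time averages, this proves (a).

For (b), note that $\Delta/(\Delta+T)=\alpha^*$. Let $\Psi$ be the potential of $q_{\max\{m,m_0\}}$. Lemma~\ref{lem:static}(c) gives
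\[
|\Psi(n,m)|\le C|x_n|,\qquad |\Psi(n,m)-\Psi(n,m+1)|\le C|x_n|/\rl .
\]
Consider the function $k^2+2\nu k\Psi(n,m)$ at a state with $m\ge m_0$. Its first term has drift $2\nu k(\one\{n\ge m\}-\alpha^*)+O(1)$. By (\ref{eq:poisson}), arrivals and departures give its second term the drift $2\nu k(\alpha_m-\one\{n\ge m\})$. The indicators cancel. Changes in $m$ occur at a bounded rate, so the total drift is
\[
-2\nu k(\alpha^*-\alpha_m)+O\bigl((1+|x_n|)(1+|k|/\rl)\bigr).
\]
By Lemma~\ref{lem:tails}, the error term has bounded mean. For $m<m_0$, the drift is bounded by a polynomial in $\lambda$ and $|x_n|$, so these states contribute $o(1)$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:static}(b) now yields
\begin{equation}\label{eq:concentration}
\E\,p(M-m^*)\le C .
\end{equation}

Next let $V$ be the potential of $u_{\max\{m,m_0\}}$. By Lemma~\ref{lem:static}(d), a change in $m$ changes $V$ by at most $C(1+x_n^2)$. For $m\ge m_0$, its drift is therefore $g_m-\omega n-m+O(1+x_n^2)$. Taking means as before, and using Lemma~\ref{lem:static}(b) with (\ref{eq:concentration}), we get
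\[
\E[\omega N+M]=\E[g_M;\,M\ge m_0]+O(1)=g^*+O(1).
\]
The allocation in progress adds at most one to the objective.
\end{proof}

\section{Optimal Policies}\label{sec:optimal}

We now return to general setup delays and to all the policies of Sec.~\ref{sec:system}.

\begin{theorem}\label{thm:main}
Fix $\omega>0$ and a setup distribution with mean $\Delta$ and nondecreasing hazard rate. There are constants $c,C>0$ such that, for all sufficiently large $\lambda$,
\begin{align}
\Bigl|\,g^*-J_s-\frac{s}{2\Delta}\ln\ln\frac{\lambda}{s^2}\Bigr|&\le Cs, && 1\le s\le\rl/2,\label{eq:main}\\
c\rl\le g^*-J_s&\le C\rl, && \rl/2<s\le\infty.\label{eq:saturation}
\end{align}
\end{theorem}

The formula has a simple interpretation. Near $m^*$, an extra server just pays for itself on average. After a lull of depth $z\rl$, however, it will be idle for about $\ln z$ time units, by (\ref{eq:tau}). Releasing it at the lull saves that amount. Servers can be replaced at rate $s/\Delta$, and the deepest lulls that occur often enough to use have $z^2$ of order $\ln(\lambda/s^2)$.

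\subsection{Preliminaries}\label{sec:prelim}

We generate departures using independent unit-rate Poisson clocks $j=1,2,\dots$. When clock $j$ rings, a request leaves if $j\le N\wedge M$. The same arrivals and clocks drive a stationary M/M/$\infty$ process $Z$ and a stationary M/M/$m^*$ process $N^*$, with $Z(0)\le N(0)=N^*(0)$. Considering the times at which two of these processes are equal shows that $Z\le N$ always. Likewise, $N\le N^*$ for any policy that keeps $M\ge m^*$.

Put $\xi=(\lambda-Z)^+/\rl$. Since $Z(t)$ is Poisson with mean $\lambda$, and by (\ref{eq:tau}),
\begin{equation}\label{eq:xi}
\E\xi\le1,\qquad \Prob(\xi\ge z)\le e^{-z^2/2},\qquad \tau(N)\le\tau(Z)\le\ln^+\xi+C .
\end{equation}

For a horizon $t$, let $\av f$ be the expected time average of $f$ over $[0,t]$. Let $\cA[f]$ be $1/t$ times the expected sum of $f$ over the allocation completions in $[0,t]$. Define $\cR[f]$ in the same way for releases, counted one server at a time. In both sums, a change between $m$ and $m+1$ servers is evaluated at $m$, which we call its \emph{level}.

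We let $t\to\infty$ with $\lambda$ and $s$ fixed, and omit terms that vanish in this limit. Suppose that $F$ is the potential of $f_m$, and put $D(n,m)=F(n,m)-F(n,m+1)$. If $\E F(N(t),M(t))=o(t)$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\av{\omega N+M}=\av{\omega N+M+\cL_Mf_M(N)}-\cA[D]+\cR[D].
\end{equation}

To bound $J_s$ from below, it suffices to consider policies with $J\le g^*$. For such a policy, we choose a sequence of horizons along which $\E N(t)$ is bounded. Balancing arrivals and departures then gives $\av{N\wedge M}=\lambda$. Together with $N\ge Z$, this shows that $J\ge(1+\omega)\lambda$, and hence
\begin{equation}\label{eq:trivial}
0\le g^*-J_s\le C\rl .
\end{equation}
It also gives $\av{N-\lambda}\le C\rl$ and $\av{(\lambda-N)^+}\le\rl$, so $\av{(N-\lambda)^+}\le C\rl$. Moreover,
\[
\av{(\lambda-M)^+}\le\av{(\lambda-(N\wedge M))^+}=\av{((N\wedge M)-\lambda)^+}\le\av{(N-\lambda)^+}.
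\]
Therefore
\begin{equation}\label{eq:apriori}
\av{(m^*-M)^+}\le C\rl .
\end{equation}

Write $\ell=\ln(\lambda/s^2)$, so that $s/\rl=e^{-\ell/2}$. When $\ell\ge\ln4$ is bounded, (\ref{eq:main}) follows from (\ref{eq:trivial}). We may thus assume that $\ell$ exceeds a large constant. Once (\ref{eq:main}) is proved, applying it to $s=\lfloor\sigma\rl\rfloor$ with a small enough fixed $\sigma$ gives $g^*-J_s\ge c\rl$. Since $J_s$ is nonincreasing in $s$, this and (\ref{eq:trivial}) prove (\ref{eq:saturation}).

\subsection{A Policy That Attains the Saving}

Choose $z\in[1,\rl/2]$ and put $n_1=\lfloor\lambda-z\rl\rfloor$. The policy keeps $s$ allocations in progress at all times and never cancels one. Whenever $N\le n_1$, it releases all ready servers in excess of $m^*$.

Here $M\ge m^*$, so $Z\le N\le N^*$. The completions form $s$ renewal processes that are independent of $(Z,N^*)$. Thus $\cA[1]=s/\Delta$, and the number of completions in an interval of length $r$ has second moment at most $Cs^2(1+r)^2$.

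Let $H$ be the time that $N^*$, started in steady state, takes to reach $\{0,\dots,n_1\}$. Appendix~\ref{app:hitting} shows that
\begin{equation}\label{eq:hitting}
\E H^2\le e^{C_1z^2}
\end{equation}
for a constant $C_1\ge1$. We take $z^2=\ell/(4C_1)$.

At any time, $M-m^*$ is at most the number of completions since $N^*$ was last at most $n_1$, or since time zero if there was no such visit. By reversibility of $N^*$, the length of this interval is stochastically at most $H$. Hence $\E(M(t)-m^*)^2\le Cs^2e^{\ell/4}$ for every $t$.

If there are $Y$ completions in $(j,j+1]$, the sum of $1+M-m^*$ over them is at most $Y(M(j)-m^*+Y)$. The Cauchy--Schwarz inequality gives $\cA[1+M-m^*]\le Cs^2e^{\ell/4}$. By Lemma~\ref{lem:static}(a) and (b), these two bounds imply
\begin{equation}\label{eq:upperparts}
\av{g_M}\le g^*+Cse^{-\ell/4},\qquad
\cR[d_M]=\cA[d_M]\ge\frac s\Delta-Cse^{-\ell/4}.
\end{equation}
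The equality holds because completions and releases alternate at each level, and only $M(t)-m^*$ completions are unmatched.

Apply (\ref{eq:dynkin}) to the potential of $u_m$. Its expectation is bounded in $t$, since $N\le N^*$. By Lemma~\ref{lem:static}(d), $D(n,m)\ge-d_m\tau(n)$, with equality for $n\le n_0$. As $d_m\le1$ for $m\ge m^*$, independence and (\ref{eq:xi}) give
\[
-\cA[D]\le\cA[\tau(Z)]=\frac s\Delta\,\E\tau(Z)\le Cs .
\]
Every release occurs with $N\le n_1$, so $\cR[D]\le-\tau(n_1)\cR[d_M]$. By (\ref{eq:tau}), $\tau(n_1)=\frac12\ln\ell+O(1)$. Adding the cost $s$ of the servers in setup, and using (\ref{eq:poisson}) and (\ref{eq:upperparts}), we obtain
\[
J\le g^*-\frac{s}{2\Delta}\ln\ell+Cs .
\]
This is one half of (\ref{eq:main}).

\subsection{Limits on Allocation Completions}

For the other half, fix any policy with $J\le g^*$. We first bound how often it can complete allocations, and how well it can time them. For $0<K\le\lambda$, put
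\[
v(n)=\min\{(n-n_0)^+,K\}/\rl .
\]

\begin{lemma}\label{lem:completions}
Let $\varphi\ge0$ be nonincreasing and $1$-Lipschitz on $\{0,1,\dots\}$. With constants that do not depend on $K$ or $\varphi$,
\[
\cA[1]\le\frac s\Delta,\qquad
\cA[\xi]\le Cs,\qquad
\cA[v(N)^2]\le Cs\bigl(1+\av{v(N)^2}\bigr),\qquad
\cA[\varphi(M)]\le Cs\bigl(\av{\varphi(M)}+s\bigr).
\]
\end{lemma}

\begin{proof}
The hazard rate is nondecreasing, so an unfinished setup has mean remaining time at most $\Delta$. Split the setup delay of the $i$th allocation into the time spent on it before $t$ and the remainder. This gives
\[
\Delta\,\Prob(\text{started by }t)\le\E[\text{time spent}]+\Delta\,\Prob(\text{started but not completed by }t).
\]
Summing over $i$, the expected number of completions is at most $st/\Delta$.

Choose $\delta\in(0,1]$ such that a setup exceeds $2\delta$ with positive probability. By log-concavity, the hazard rate is bounded on $[0,\delta]$. Setups shorter than $\delta$ therefore complete with total intensity at most $Cs$. Their contribution to $\cA[f]$ is at most $Cs\av f$ for any nonnegative function $f$ of the state.

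Call the remaining completions \emph{long}. An interval $[r,r+\delta)$ contains at most $s$ of them, because they were all in progress just before $r$. Suppose that $\tilde f\ge0$ is bounded and that, at each completion time $\sigma$, the value of $f$ is at most the conditional mean of $\tilde f$ at time $\sigma+r$, for every $r\in[0,\delta]$. Integrating over $r$ and summing over the long completions bounds their contribution by $(s/\delta)\av{\tilde f}$. It remains to give $\tilde f$ in each case.

For $f=\xi$, take $\tilde f=e\,\xi$. This works by Jensen's inequality, since the conditional mean of $\lambda-Z(\sigma+r)$ is $e^{-r}(\lambda-Z(\sigma))$.

For $f=v(N)^2$, put $n'=\min\{N(\sigma),\lceil n_0+K\rceil\}$. Then $N(\sigma+r)$ dominates an M/M/$\infty$ process started from $n'$. That process has mean $\lambda+e^{-r}(n'-\lambda)$ and variance at most $C\lambda$. Since $v$ is nondecreasing and $\lambda^{-1/2}$-Lipschitz, the conditional mean of $v(N(\sigma+r))$ is at least $v(N(\sigma))/e-C$. We can thus take $\tilde f=C(1+v(N)^2)$.

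For $f=\varphi(M)$, note that the conditional mean number of completions in $[\sigma,\sigma+\delta]$ is at most $Cs$, and that releases can only increase $\varphi(M)$. We can take $\tilde f=\varphi(M)+Cs$.
\end{proof}

\subsection{No Policy Saves More}

From now on, let $\varphi(m)=\min\{(m^*-m)^+,\rl\}$.

\emph{Step 1: Extension to small pools.}
A policy may operate with too few servers for a static system to be stable. For $0\le m<m_0$, we therefore replace the earlier definitions by
\[
u_m(n)=u_{m_0}(n)+(m_0-m)h_{(n\wedge m_0)-1},\qquad d_m=1 .
\]
With $j=m_0-m$, (\ref{eq:poisson}) gives
\begin{align*}
\omega n+m+\cL_mu_m(n)={}&g_{m_0}-j+\bigl((n\wedge m_0)-(n\wedge m)\bigr)u_{m_0}(n)\\
&+j\bigl[\lambda h_{((n+1)\wedge m_0)-1}-(n\wedge m)h_{(n\wedge m_0)-1}\bigr].
\end{align*}
If $n<m_0$, the square bracket is at least one by (\ref{eq:h}). If $n\ge m_0$, it is at least $-(m_0-\lambda)h_{m_0-1}$, and Lemma~\ref{lem:static}(e) applies. In both cases the right side is at least $g_{m_0}$, which is at least $g^*+c\rl$. Together with Lemma~\ref{lem:static}, this shows that for all $m\ge0$,
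\begin{align}
\omega n+m+\cL_mu_m(n)&\ge g^*+c\,\varphi(m)^2/\rl-1,\label{eq:sub}\\
u_m(n)&\le C\bigl(1+x_n^++(m^*-m)^+/\rl\bigr),\label{eq:usize}\\
d_m&\le1+C\varphi(m)/\rl .\label{eq:dsize}
\end{align}
The statements about $u_m-u_{m+1}$ in Lemma~\ref{lem:static}(d) also hold for all $m\ge0$.

\emph{Step 2: The timing of allocations is worth $O(s)$.}
Let $B\ge1$ be a constant to be chosen. Until then, no other constant depends on it. Take $K=\lambda/(Bs)$ in the definition of $v$, and put $\theta_n=\min\{(n-n_0)^+/K,1\}$. Then $\theta_n\rl=Bs\,v(n)$. Let $F$ be the potential of
\[
f_m(n)=(1-\theta_n)u_m(n)+\theta_n .
\]
For fixed $\lambda$, the function $F(n,m)-n$ is bounded, so (\ref{eq:dynkin}) applies. Direct calculation gives
\begin{align*}
\omega n+m+\cL_mf_m(n)={}&(1-\theta_n)\bigl[\omega n+m+\cL_mu_m(n)\bigr]+\theta_n\bigl[\lambda+\omega n+(m-n)^+\bigr]\\
&-\lambda(\theta_{n+1}-\theta_n)\bigl(u_m(n+1)-1\bigr).
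\end{align*}
We bound the three terms in turn. For the first, use (\ref{eq:sub}) and $\theta_n\varphi(m)^2/\rl\le Bs\,v(n)$. In the second, the bracket is at least $g^*+\rl(\omega v(n)-C)$ whenever $\theta_n>0$. The third vanishes unless $n_0\le n<n_0+K$, and there we use $\lambda(\theta_{n+1}-\theta_n)\le Bs$ and (\ref{eq:usize}). Absorbing the terms linear in $v(n)$, we get
\begin{equation}\label{eq:drift}
\omega n+m+\cL_mf_m(n)\ge g^*+\frac{c\,\varphi(m)^2}{\rl}
+Bs\Bigl[\frac\omega2v(n)^2-C-\frac{C(m^*-m)^+}{\rl}\Bigr].
\end{equation}

Summing the differences in Lemma~\ref{lem:static}(d) gives $D(n,m)=-d_m\tau(n)$ for $n\le n_0$. For $n>n_0$, it gives $0\le D(n,m)\le C(1+v(n)^2)$. By Lemma~\ref{lem:completions},
\[
\cA[D]\le C_2s\bigl(1+\av{v(N)^2}\bigr),\qquad \cR[D]\ge-\cR[d_M\tau(N)],
\]
for a constant $C_2$. Choose $B=\max\{1,2C_2/\omega\}$. Then (\ref{eq:dynkin}), (\ref{eq:apriori}) and (\ref{eq:drift}) yield
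\begin{equation}\label{eq:reduced}
J\ge g^*+c\av{\varphi(M)^2}/\rl-Cs-\cR[d_M\tau(N)].
\end{equation}

\emph{Step 3: Few servers can be released in very deep lulls.}
Pair each release with the most recent completion at the same level. At most $m^*$ releases are unpaired, and they do not affect long-run rates. By (\ref{eq:dsize}) and Lemma~\ref{lem:completions},
\begin{equation}\label{eq:totalreleases}
\cR[d_M]\le\cA[d_M]\le\frac s\Delta+\frac{Cs}{\rl}\bigl(\av{\varphi(M)}+s\bigr).
\end{equation}

Fix $z\in[4,\rl]$ and consider the releases made while $\xi\ge z$. First take those whose level is below $m^*-z\rl$. Their rate is at most
\[
\frac{\cA[(m^*-M)^+]}{z\rl}\le\frac{Cs}z,
\]
by Lemma~\ref{lem:completions} and (\ref{eq:apriori}). Next take those whose paired completion occurred while $\xi\ge z/2$. Their rate is at most $2\cA[\xi]/z\le Cs/z$.

For every other such release, $\xi$ crosses from below $z/2$ to at least $z$ between the completion and the release. At a given level, these time intervals are disjoint. So the rate of these releases at each level is at most the rate of such crossings.

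After each crossing, $\xi$ remains at least $z/2$ for a mean time of
\[
\sum_{n=\lfloor\lambda-z\rl\rfloor}^{\lfloor\lambda-z\rl/2\rfloor}h_n
\ge\frac{z\rl}2\cdot\frac{3/4}{z\rl+1}\ge\frac14,
\]
by (\ref{eq:hbounds}). The crossing rate is therefore at most $4\Prob(\xi\ge z/2)\le4e^{-z^2/8}$. The weights $d_m$ are bounded, and their sum over the levels $m\ge m^*-z\rl$ is at most $Cz\rl$ by Lemma~\ref{lem:static}(a). Combining the three classes,
\begin{equation}\label{eq:deep}
\cR[d_M\one\{\xi\ge z\}]\le C\bigl(s/z+z\rl\,e^{-z^2/8}\bigr).
\end{equation}

\emph{Step 4: Conclusion.}
Put $z_0=2\sqrt\ell$, so that $\rl\,e^{-z_0^2/8}=s$. Since $\xi\le\rl$, (\ref{eq:xi}), (\ref{eq:totalreleases}) and (\ref{eq:deep}) give
\begin{align*}
\cR[d_M\tau(N)]
&\le(\ln z_0+C)\,\cR[d_M]+\int_{z_0}^{\rl}\cR[d_M\one\{\xi\ge z\}]\,\frac{dz}z\\
&\le\frac s{2\Delta}\ln\ell+Cs+\frac{Cs\ln\ell}{\rl}\bigl(\av{\varphi(M)}+s\bigr).
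\end{align*}
With $c$ as in (\ref{eq:reduced}), Young's inequality bounds the last term by
\[
c\av{\varphi(M)^2}/\rl+Cs\,e^{-\ell/2}(\ln\ell)^2 .
\]
The factor $e^{-\ell/2}(\ln\ell)^2$ is bounded. Substituting into (\ref{eq:reduced}) gives
\[
J\ge g^*-\frac s{2\Delta}\ln\ell-Cs,
\]
which completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Performance Comparisons}\label{sec:comparisons}

\subsection{Simple Versus Optimal Policies}

Suppose that setup delays are exponential. Under the reactive policy of~\cite{CE}, no server is idle, and the probability of $i$ waiting requests is proportional to $\prod_{j=1}^i\lambda/(\lambda+\min\{j,s\}/\Delta)$. For fixed $s$, its objective is therefore
\begin{equation}\label{eq:reactive}
(1+\omega)\lambda+\omega\Delta\lambda/s+O(1).
\end{equation}
The proactive policy of~\cite{CE} has $s=1$. The formulas given there involve a root $r\in(0,1)$ that satisfies $r/(1-r)=\Delta(\lambda-r)$. They reduce to the objective $\omega(1+\Delta)(\lambda-r)+\lambda+1$. Theorems~\ref{thm:paced} and~\ref{thm:main} now give the gaps in Table~\ref{tab:gaps}.

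\begin{table}[ht]
\centering
\caption{Gap to the optimum for $s=1$ (exponential setup delays, $\lambda\to\infty$).}
\label{tab:gaps}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcl}
\hline
Policy & Uses $\lambda$ & $J-J_1$\\
\hline
Reactive or proactive~\cite{CE} & no & $\omega\Delta\lambda-\Theta(\rl)$\\
Best static allocation & yes & $\frac1{2\Delta}\ln\ln\lambda+O(1)$\\
Paced & no & $\frac1{2\Delta}\ln\ln\lambda+O(1)$\\
\hline
\end{tabular}
\end{table}

The performance ratio of the policies in the first row tends to $1+\omega\Delta/(1+\omega)$, which grows with $\Delta$. That of the paced policy is $1+O((\ln\ln\lambda)/\lambda)$ for each fixed $\Delta$. The paced and proactive policies have the same allocation rule, so the difference is due entirely to how servers are released.

\subsection{Impact of the Concurrency Limit}

By (\ref{eq:reactive}), raising $s$ from one to two saves the reactive policy $\omega\Delta\lambda/2+O(1)$. By (\ref{eq:main}), it saves an optimal policy only
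\[
J_1-J_2=\frac1{2\Delta}\ln\ln\lambda+O(1).
\]
This quantifies the contrast observed in~\cite{CE}.

Removing the limit altogether has a larger effect, since $J_1-J_\infty=\Theta(\rl)$. Relative to the whole objective this is small. However, no policy can avoid the amount $(1+\omega)\lambda$, and the avoidable part $g^*-(1+\omega)\lambda$ is itself $\Theta(\rl)$. Theorem~\ref{thm:main} shows that the fraction of this part removed by optimal dynamic allocation tends to zero if and only if $s=o(\rl)$.

If policies are restricted to one action per event, as in~\cite{CE}, the optimum lies between $J_s$ and $g^*$. Our upper bounds on the saving therefore apply to that class too. The policy that we use to attain the saving does not obey that restriction.

\subsection{Impact of the Setup Delay Distribution}

The leading term in (\ref{eq:main}) depends on the setup distribution only through its mean. For $s\le\rl/2$, exponential and deterministic delays with the same mean thus give optimal objectives that differ by $O(s)$. For fixed $s$, the difference stays bounded as the system grows. This contrasts with the strong sensitivity found in~\cite{WHW} for a policy that releases idle servers immediately.

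\section{Conclusions}\label{sec:conclusions}

We have determined, to within $O(s)$, the optimal performance of a large system that may have $s\le\rl/2$ server allocations in progress. For steady Poisson demand at a high rate, three lessons follow.
\begin{enumerate}
\item With a fixed concurrency limit, no policy improves on the best static allocation by more than $O(\ln\ln\lambda)$ servers.
\item With exponential setups, static performance can be matched to within a constant without knowing the request rate, by allocating and releasing one server at a time.
\item Dynamic allocation removes a constant fraction of the avoidable cost exactly when the concurrency limit is at least of order $\rl$.
\end{enumerate}

These results are asymptotic, and their constants depend on $\omega$ and the setup distribution. At practical request rates $\ln\ln\lambda$ is small, and the $O(s)$ term may be just as large. We have not treated time-varying demand, where concurrent allocation has the further role of tracking changes in the request rate.

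\appendices

\section{Static Estimates}\label{app:static}

We prove Lemma~\ref{lem:static}. We use the theorem of Dyer and Proll~\cite{DP} that $Q_m$ is convex in $m>\lambda$, so that $d_m$ is nonincreasing.

\emph{Limiting functions.}
Let $I_j$ be the $j$th derivative of $I$. Integration by parts gives $I_1=1+yI_0$ and $I_{j+1}=yI_j+jI_{j-1}$ for $j\ge1$. The Cauchy--Schwarz inequality gives $I_1/I_2\le I_0/I_1$. Hence
\[
\frac{I_3}{I_2}=y+\frac{2I_1}{I_2}\le2\Bigl(y+\frac{I_0}{I_1}\Bigr)=\frac{2I_2}{I_1}.
\]
Thus $\bar\alpha=1/I_1$ has $\bar\alpha'<0$ and $\bar\alpha''\ge0$. It follows that $\bar Q''>0$. The function $-\omega\bar Q'$ decreases from $\infty$ to $0$, and equals one exactly at $y^*$.

\emph{Expansions.}
Let $y=\varepsilon/\rl$ lie in $[y_0,y^*+2]$. For a Poisson variable $Z$ with mean $\lambda$, we have $h_n=\Prob(Z\le n)/(\lambda\Prob(Z=n))$. The Berry--Esseen theorem and Stirling's formula give
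\[
\rl\,h_{m-1}=I(y)+O(\lambda^{-1/2}).
\]
Also, by (\ref{eq:h}),
\begin{equation}\label{eq:hdiff}
h_m-h_{m-1}=(1+\varepsilon h_{m-1})/\lambda .
\end{equation}
Put $W_m=\lambda/Q_m=\varepsilon+\varepsilon^2h_{m-1}$ and $W=1/\bar Q=y+y^2I$. Then $W_m=\rl\,W(y)+O(1)$, and
\[
W_{m+1}-W_m=1+(2\varepsilon+1)h_m+\varepsilon^2(h_m-h_{m-1})=W'(y)+O(\lambda^{-1/2}).
\]
Consequently,
\[
\alpha_m=\bar\alpha(y)+O(\lambda^{-1/2}),\qquad
Q_m=\rl\,\bar Q(y)+O(1),\qquad
d_m=-\omega\bar Q'(y)+O(\lambda^{-1/2}).
\]
Since $g_{m+1}-g_m=1-d_m$ and $d_m$ is nonincreasing, the expansions of $m^*$ and $g^*$ follow.

For (\ref{eq:tau}), the terms with $\lambda-j<\rl$ contribute $O(1)$, because $h_j\le h_{m_0-1}\le C/\rl$. For the other terms, sum (\ref{eq:hbounds}).

\emph{Parts (a) and (b).}
Part (a) follows from the expansion of $d_m$, its monotonicity, and $\sum_{j\ge m_0}d_j=\omega Q_{m_0}$. Both $d_m$ and $\alpha_m$ are nonincreasing, and their limiting functions have strictly negative derivatives. Hence, for $m\ge m_0$, both $\operatorname{sign}(k)(1-d_m)$ and $\operatorname{sign}(k)(\alpha^*-\alpha_m)$ are at least
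\[
\bigl(c\min\{|k|,\rl\}-C\bigr)/\rl .
\]
Summing the first quantity between $m^*$ and $m$, and multiplying the second by $|k|$, gives the lower bounds in (b). Summing the bounds in (a) gives the upper bound.

\emph{Part (c).}
We have $q_m(n)\le\alpha_mh_{m-1}\le1/\varepsilon$. For $m\ge m_0$, we also have $\varepsilon\ge y_0\rl$ and $h_{m-1}\ge c/\rl$. By (\ref{eq:hdiff}), both $h_m/h_{m-1}$ and $(\varepsilon+1)/\varepsilon$ lie in $[1,1+C\varepsilon/\lambda]$. Therefore
\[
|q_{m+1}(n)/q_m(n)-1|\le C\varepsilon/\lambda,
\]
which proves (c).

\emph{Parts (d) and (e).}
The upper bounds in (d) follow from (\ref{eq:qu}) and (c). By (\ref{eq:hdiff}), $u_m(n)=\omega+\omega Q_mh_{n-1}$ for $n\le m+1$. On that range, $u_m(n)-u_{m+1}(n)=d_mh_{n-1}\ge0$. Beyond it, $u_m$ has slope $\omega/\varepsilon$ and $u_{m+1}$ has the smaller slope $\omega/(\varepsilon+1)$. This proves (d).

For $n\ge m_0$, we have
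\[
u_{m_0}(n)\ge\omega Q_{m_0}h_{m_0-1}\longrightarrow\frac{\omega I(y_0)}{y_0(1+y_0I(y_0))},
\]
while $1+(m_0-\lambda)h_{m_0-1}\to1+y_0I(y_0)$. So (e) follows from (\ref{eq:y0}).

\section{Tail Estimates for the Paced Policy}\label{app:tails}

We prove Lemma~\ref{lem:tails}. The chain is irreducible and nonexplosive.

\emph{Stability and a crude bound.}
Let $m_2=\lceil\lambda\rceil+1$ and
\[
U(n,m)=n+(\lambda+1)\Delta\,(m_2-m)^+ .
\]
Suppose that $n\ge m_2$. If $m\ge m_2$, departures occur at rate at least $\lambda+1$, and changes in $m$ do not affect $U$. If $m<m_2$, an allocation is in progress, and it lowers $U$ by $(\lambda+1)\Delta$ at rate $1/\Delta$. In both cases, only arrivals increase $U$.

Take $\gamma=c/(1+\lambda)^2$ with $c$ small. A second-order expansion shows that $e^{\gamma U}$ has drift at most $-(\gamma/2)e^{\gamma U}$ when $n\ge m_2$. When $n<m_2$, we have $e^{\gamma U}\le C$, and its drift is at most $C(1+\lambda)$. In this part the constants may also depend on $T$. The long-run average of $e^{\gamma U}$ is therefore at most $C(1+\lambda)^3$, and the time-average probabilities satisfy
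\begin{equation}\label{eq:crude}
\Prob(N\ge j)\le C(1+\lambda)^3e^{-\gamma j}.
\end{equation}

For $j\ge M(0)$, there are no more releases than completions at the levels $j$ and above. Thus $T^{-1}\Prob(M>j,\,N<M)\le\Delta^{-1}\Prob(N\ge j)$, and so
\begin{equation}\label{eq:Mtail}
\Prob(M>j)\le(1+T/\Delta)\,\Prob(N\ge j).
\end{equation}
The time-average laws are tight, with exponential tails. Hence the chain is positive recurrent, its stationary moments are finite, and $J$ is its stationary cost.

\emph{The lower tail of $M$.}
Now let $T$ be as in Theorem~\ref{thm:paced}(b), and work in steady state. Fix $y_1\in(y_0,y^*)$ and put $m_1=\lceil\lambda+y_1\rl\,\rceil$. Then $\alpha_{m_1}-\alpha^*\ge c$. For a constant $B$, put
\[
f(n)=\Bigl(1-\frac{(n-m_1)^+}{B\rl}\Bigr)^+q_{m_1}(n),
\]
and let $\psi(n)$ be its potential. By (\ref{eq:poisson}) and Lemma~\ref{lem:static}(c), for $m\le m_1$,
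\[
\cL_mf(n)\ge\cL_{m_1}f(n)\ge\alpha_{m_1}-\one\{n\ge m_1\}-C/B .
\]
Fix $B$ large. Then $X=M-m_1+\nu\psi(N)$ has drift at least $c$ whenever $M\le m_1$. By Lemma~\ref{lem:static}, $-C\ln\lambda\le\psi\le C$.

The jumps of $X$ are bounded. When $M\le m_1$, the sum of its squared jumps, weighted by their rates, is at most $\nu+C(\lambda+m_1)/\lambda\le C$. For a small constant $\eta>0$, the function $e^{-\eta X}$ therefore has drift at most $-ce^{-\eta X}$ on $\{M\le m_1\}$. On $\{M>m_1\}$, both this function and its drift are at most $\lambda^C$, since $\psi$ is constant for $n\ge2\lambda$.

The mean drift is zero, so $\E e^{\eta(m_1-M)}\le\lambda^C$. It follows that
\begin{equation}\label{eq:lowM}
\Prob(M<m_0)\le\lambda^Ce^{-c\rl}.
\end{equation}

\emph{Scaled moments.}
Balancing the flows between adjacent values of $N$ gives, for $n\ge m_0$,
\[
\lambda\Prob(N\ge n)=\E[N\wedge M;\,N\ge n+1]\ge m_0\bigl(\Prob(N\ge n+1)-\Prob(M<m_0)\bigr).
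\]
Iterating,
\[
\Prob(N\ge m_0+j)\le(\lambda/m_0)^j+\frac{m_0}{m_0-\lambda}\,\Prob(M<m_0).
\]
Use this bound with (\ref{eq:lowM}) for $j\le\lambda^3$, and use (\ref{eq:crude}) for larger $j$. This shows that every moment of $x_N^+$ is bounded. The negative part is controlled by the coupling $N\ge Z$ of Sec.~\ref{sec:prelim}. Finally, (\ref{eq:Mtail}) and (\ref{eq:lowM}) bound the moments of $|M-m^*|/\rl$.

\section{Time to Reach a Lull}\label{app:hitting}

We prove (\ref{eq:hitting}). Let $\pi$ be the stationary law of $N^*$, and put $\varepsilon=m^*-\lambda$. The mean passage time from $j$ to $j-1$ is
\[
b_j=\frac{\pi([j,\infty))}{(j\wedge m^*)\,\pi(j)} .
\]
For $j\ge m^*$, this equals $1/\varepsilon$. For $n_1<j<m^*$, the probability $\pi(j)$ is at least $1-\alpha_{m^*}\ge c$ times the Poisson probability of $j$. Stirling's formula then gives $b_j\le e^{Cz^2}/\rl$. There are at most $Cz\rl$ such values of $j$, so
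\[
\E_nH\le w(n):=e^{Cz^2}+(n-m^*)^+/\varepsilon .
\]

The tail of $\pi$ above $m^*$ is geometric, and $\lambda/\varepsilon^2\le C$. Hence $\E_\pi[w(N^*)\mid N^*\ge j]\le Cw(j)$. During a passage from $j$ to $j-1$, the mean occupation times are proportional to $\pi$ on $[j,\infty)$. The mean integral of $w$ over that passage is therefore at most $Cb_jw(j)$. By the Markov property,
\[
\E_nH^2\le2\,\E_n\int_0^Hw(N^*(r))\,dr\le C\sum_{j=n_1+1}^nb_jw(j)\le Cw(n)^2 .
\]
Averaging over $\pi$, and using $z\ge1$ to absorb constants, gives (\ref{eq:hitting}).

\end{document}
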